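# Sharp Asymptotic Matrix–Vector Complexity of the Optimality Conditions for the Large–Scale Trust–Region Subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, with its leading constant, the worst–case number of matrix–vector products needed to satisfy the optimality conditions of the trust–region subproblem approximately. The matrix has order $n$ and norm at most one, the radius is one, and arithmetic is exact. Let $\varepsilon$ be the tolerance for the residual and $\eta<1$ the tolerance for positive semidefiniteness. As $\eta/\varepsilon\to\infty$ and $\ln n/\ln(1/\varepsilon)\to\infty$, the best randomized algorithm needs

$$(1+o(1))\ \min\left\{\frac{\ln n}{4s}+\frac{\tanh s}{\varepsilon}\ :\ s>0,\ 2\tanh^2s\le\eta\right\}$$

products. We also treat the problem without the semidefiniteness condition. There, as $\varepsilon\to0$ with $n\ge3/\varepsilon$, the best deterministic algorithm needs $(\sqrt2+\ln(1+\sqrt2)+o(1))/(2\varepsilon)$ products. For $n$ superpolynomial in $1/\varepsilon$, randomization lowers this constant exactly when $\varepsilon\ln n$ is asymptotically below $2\ln^2(1+\sqrt2)$. The lower bounds allow arbitrary adaptive products. They are attained by one run of the Lanczos process, which we analyze through a parameterized bordered matrix.

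**AMS classification:** Primary 65F15; Secondary 65Y20, 90C20

**Key words and phrases:** Trust region, matrix–free methods, Lanczos method, bordered matrix, lower bounds.

## 1 Introduction

The trust–region subproblem is

$$\min\ \psi(x)=\tfrac12x^TAx+g^Tx\quad\text{subject to}\quad\|x\|\le\Delta,\tag{1}$$

where $A\in\mathbb R^{n\times n}$ is symmetric and the norm is Euclidean. A feasible $x$ is a solution exactly when some $\lambda\le0$ satisfies $(A-\lambda I)x=-g$ and $\lambda(\Delta-\|x\|)=0$, with $A-\lambda I$ positive semidefinite [16, Lemma 2.1].

The LSTRS method of Rojas, Santos and Sorensen [16] seeks such a pair using only products with $A$. It adjusts one diagonal entry of a bordered matrix, and it handles the hard case by combining two eigenvectors of that matrix. The convergence theory in [16] counts eigenvalue problems, whereas the experiments report matrix–vector products and the residual $\|(A-\lambda I)x+g\|$. We ask how far the number of products can be reduced, by a better eigensolver, a better iteration or an entirely different method.

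Earlier condition–free bounds for (1) concern mainly the objective value. On normalized problems, Hazan and Koren [6] reach objective error $\varepsilon$ with $O(\varepsilon^{-1/2})$ products, up to logarithms. Carmon and Duchi [1] prove a bound of order $\varepsilon^{-1/2}\ln n$ for a randomized form of the Lanczos method of Gould, Lucidi, Roma and Toint [5]. The usual passage from objective error to residual loses a square root, which leaves $O(\varepsilon^{-1}\ln n)$ products for residual $\varepsilon$. Jia and Wang [7] bound the residual directly, but in terms of the condition number of $A-\lambda I$ at the solution, which is infinite in the hard case.

The closest results are for eigenvalue problems and linear systems. Kuczyński [8] showed that an eigenpair with residual $\varepsilon$ requires order $1/\varepsilon$ Krylov steps from a worst–case start. Random starts were analyzed by Kuczyński and Woźniakowski [9] for the eigenvalue, and by Leyk and Woźniakowski [11] for the eigenvector and its residual. Lower bounds for general algorithms were given by Nemirovsky [12] in the deterministic setting, and by Simchowitz, El Alaoui and Recht [17] and Dereziński, Epperly and Meyer [3] in the randomized setting.

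In this work we prove upper and lower bounds for the optimality conditions of (1) whose ratio tends to one, in the high–dimensional limit (3) below. Separate tolerances are allowed for the residual and for semidefiniteness. We know of no earlier result that gives the leading constant for this problem. The upper bound moves the border of [16] to the last row of the Lanczos matrix. Combining two eigenvectors then shows that, as long as no approximate solution exists, the lower eigenvalues are well separated for every value of the parameter. The lower bound comes from problems for which this separation is as small as it can be.

Several tools are borrowed. The random perturbation of $g$ is from [1]. The reduction of adaptive algorithms to block Krylov spaces is due to Chewi et al. [2], and its deterministic counterpart is in [12]. Potentials of measures with a density constraint were used for discrete orthogonal polynomials by Rakhmanov [14], and for Ritz values by Kuijlaars [10]. In those works the constraint comes from the spectrum, while here it comes from the tolerance.

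Section 2 states the results. Section 3 presents and analyzes the algorithm. Section 4 constructs the difficult spectral distributions, and Section 5 derives the lower bounds. Section 6 contains some conclusions.

## 2 Structure of the Problem

### 2.1 Approximate Solutions

By scaling we take $\Delta=1$ and $\|A\|\le1$. The vector $g$ is arbitrary, and $\delta_1$ is the smallest eigenvalue of $A$.

**Definition 2.1** *Let $\varepsilon>0$ and $0<\eta\le1$. The pair $\{\lambda,x\}$ is an $(\varepsilon,\eta)$–solution if*

$$\|x\|\le1,\qquad\lambda\le0,\qquad\lambda(1-\|x\|)=0,\tag{2}$$

*and in addition $\|(A-\lambda I)x+g\|\le\varepsilon$ and $\lambda\le\delta_1+\eta$.*

For $\eta=1$ the last inequality is automatic, so only the first–order conditions remain.

An algorithm receives $n,\varepsilon,\eta$ and $g$. It learns about $A$ only through products $Az$, with each $z$ chosen adaptively. Arithmetic is exact, and all other (measurable) computations are free. Let $Q(n,\varepsilon,\eta)$ be the least $k$ such that a randomized algorithm with at most $k$ products returns an $(\varepsilon,\eta)$–solution with probability at least $2/3$, for every $A$ and $g$. Define $Q_{\rm det}$ in the same way for deterministic algorithms.

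We consider arbitrary sequences of parameters for which

$$\eta/\varepsilon\to\infty\qquad\text{and}\qquad\ln n/\ln(1/\varepsilon)\to\infty.\tag{3}$$

In particular, $\varepsilon\to0$. Inequalities are asserted for all sufficiently late terms of such a sequence, and $C$ denotes absolute constants.

### 2.2 Main Results

Define

$$\kappa(s)=\tanh s+\frac{s}{\cosh^2s},\qquad\tau(s)=\frac{4s^2}{\cosh^2s},\qquad s_\eta=\operatorname{artanh}\sqrt{\eta/2}.$$

Thus $s_1=\ln(1+\sqrt2)$. On $(0,s_1]$ both $\kappa$ and $\tau$ increase, and $\kappa(s)\ge s$. Their largest values there are

$$\kappa_*=\frac{\sqrt2+\ln(1+\sqrt2)}2=1.1477\ldots,\qquad\tau_*=2\ln^2(1+\sqrt2)=1.5536\ldots$$

Let

$$K_0=\min_{0<s\le s_\eta}\left\{\frac{\ln n}{4s}+\frac{\tanh s}{\varepsilon}\right\},\qquad
K=\begin{cases}K_0&\text{if }\eta<1,\\ \min\{K_0,\ \kappa_*/\varepsilon\}&\text{if }\eta=1.\end{cases}\tag{4}$$

**Theorem 2.1** *Under (3), $Q(n,\varepsilon,\eta)=(1+o(1))K$. More precisely, fix $c\in(0,1)$. Some algorithm with at most $(1+c)K$ products succeeds with probability $1-o(1)$, uniformly in $A$ and $g$. Every algorithm with at most $(1-c)K$ products has worst–case success probability $o(1)$.*

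**Theorem 2.2** *If $\varepsilon\to0$ and $n\ge3/\varepsilon$, then $Q_{\rm det}(n,\varepsilon,1)=(\kappa_*+o(1))/\varepsilon$.*

The function minimized in (4) has derivative $(\tau(s)-\varepsilon\ln n)/(4\varepsilon s^2)$. Its minimizer $\hat s$ is therefore the largest $s\le s_\eta$ with $\tau(s)\le\varepsilon\ln n$. It follows that

$$K\ge\kappa(\hat s)/\varepsilon,\quad\text{with strict inequality only if }\eta<1\text{ and }\hat s=s_\eta.\tag{5}$$

Since $\hat s\ge\min\{s_\eta,\frac12\sqrt{\varepsilon\ln n}\}$, condition (3) gives $\hat s^2/\varepsilon\to\infty$. Taking $s=\sqrt\varepsilon$ in (4) shows that $K=n^{o(1)}$. The description of $\hat s$ also yields three special cases.

**Corollary 2.1** *Assume (3).*

*(i) If $\eta\to0$ and $\eta\le\frac12\varepsilon\ln n$, then $Q=(1+o(1))\big(\ln n/\sqrt{8\eta}+\sqrt{\eta/2}\,/\varepsilon\big)$.*

*(ii) If $\varepsilon\ln n\to0$ and $\eta\ge\frac12\varepsilon\ln n$, then $Q=(1+o(1))\sqrt{(\ln n)/\varepsilon}$.*

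*(iii) Let $\eta=1$. If $\varepsilon\ln n\to\tau(s)$ with $0<s<s_1$, then $\varepsilon Q\to\kappa(s)<\kappa_*$. If $\liminf\varepsilon\ln n\ge\tau_*$, then $\varepsilon Q\to\kappa_*$.*

### 2.3 A Conformal Map

For an interval $[a,a']$, the function

$$r(z)=\sqrt{\frac{a-z}{a'-z}}$$

maps the complement $\Omega$ of the interval in the extended plane onto the right half–plane, with $r(\infty)=1$. For real $\theta\in\Omega$ and for $\theta=\infty$, put

$$b_\theta(z)=\frac{r(\theta)-r(z)}{r(\theta)+r(z)},\qquad G(z,\theta)=-\ln|b_\theta(z)|.$$

Then $|b_\theta|<1$ on $\Omega$, and $G$ is the Green function of $\Omega$, extended by zero to the interval [15]. If $a'-a\ge1/2$, then $|G(z,\infty)-G(z',\infty)|\le C|z-z'|^{1/2}$. If $\lambda<a$ and $\theta>a'$, then $r(\lambda)<1<r(\theta)$, so

$$G(\lambda,\theta)\le G(\lambda,\infty)=2\operatorname{artanh}r(\lambda).\tag{6}$$

**Lemma 2.1** *Let $a=\delta+2\tanh^2s$ and $a'=\delta+2$. Then $G(\delta,\infty)=2s$ and*

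$$\int_\delta^a\frac{dt}{r(t)}=2\kappa(s),\qquad\int_\delta^ar(t)\,dt=2\tanh s-\frac{2s}{\cosh^2s},\qquad\int_\delta^aG(\delta,t)\,dt=4s\tanh s.$$

*Proof.* Put $L=2/\cosh^2s$ and $t=a-L\sinh^2u$, with $0\le u\le s$. Then $r(t)=\tanh u$, which gives the value of $G(\delta,\infty)$. The first two integrals become $2L\int_0^s\cosh^2u\,du$ and $2L\int_0^s\sinh^2u\,du$.

For the third, note that $G(\delta,t)=\ln\frac{\sinh(s+u)}{\sinh(s-u)}$ and $\sinh^2s-\sinh^2u=\sinh(s+u)\sinh(s-u)$. Integration by parts gives

$$L\int_0^s\sinh(s+u)\sinh(s-u)\,[\coth(s+u)+\coth(s-u)]\,du=Ls\sinh2s=4s\tanh s.\qquad\square$$

## 3 The Algorithm

### 3.1 Description

Fix $\vartheta\in(0,1/4)$. Throughout this section, $\sigma=(1-2\vartheta)\varepsilon$.

**Algorithm 3.1**

1. Set $\tilde g=g+\vartheta\varepsilon\xi$, with $\xi$ uniform on the unit sphere. In the deterministic variant, set $\tilde g=g$.
2. Take $k$ Lanczos steps from $\tilde g$, stopping at a breakdown. This determines the action of $A$ on $\mathcal K=\operatorname{span}\{\tilde g,A\tilde g,\dots,A^{k-1}\tilde g\}$.
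3. Call $\{\lambda,x\}$ *admissible* if $x\in\mathcal K$, (2) holds, and $\|(A-\lambda I)x+\tilde g\|\le(1-\vartheta)\varepsilon$. Return an admissible pair with the smallest $\lambda$, or $\{0,0\}$ if there is none.

The admissible pairs form a compact semialgebraic set, and Step 3 needs no further products. The output is an $(\varepsilon,\eta)$–solution whenever some admissible pair has $\lambda\le\delta_1+\eta$.

### 3.2 The Bordered Lanczos Matrix

Suppose that there is no breakdown. Let $T$ be the Lanczos matrix of order $k$, let $\beta>0$ be the next off–diagonal coefficient, and define

$$B_\alpha=\begin{pmatrix}T&\beta e_k\\ \beta e_k^T&\alpha\end{pmatrix}.$$

We use the first $k+1$ Lanczos vectors as coordinates. Then $\tilde g=\|\tilde g\|e_1$, and $\mathcal K$ consists of the vectors with last component zero. On $\mathcal K$, the matrix $B_\alpha$ acts as $A$ for every $\alpha$.

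The eigenvalues of $B_\alpha$ are simple, and its eigenvectors have nonzero last components. For one value of $\alpha$ it is a compression of $A$, so strict interlacing places the eigenvalues of $T$ in $(\delta_1,1)$. Hence, for any $\alpha$, at most one eigenvalue of $B_\alpha$ lies in $(-\infty,\delta_1]$ and at most one lies in $[1,\infty)$.

Define

$$\rho(\lambda)=\min_{x\in\mathcal K}\|(A-\lambda I)x+\tilde g\|,\qquad\sigma_{\min}(\lambda)=\min_{x\in\mathcal K,\ \|x\|=1}\|(A-\lambda I)x\|>0.$$

The first minimizer $x(\lambda)$ is unique and continuous in $\lambda$. Both $x(\lambda)$ and $\rho(\lambda)$ tend to zero as $\lambda\to-\infty$.

The next lemma uses a combination of two eigenvectors with a prescribed component, as in [16, Theorem 3.2]. It is closely related to Lehmann's intervals; see [13].

**Lemma 3.1** *If $\theta\ne\theta'$ are eigenvalues of $B_\alpha$, then $|\theta-\theta'|\ge2\sigma_{\min}((\theta+\theta')/2)$ and $|\theta-\theta'|\ge\sigma_{\min}(\theta)$.*

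*Proof.* Some unit combination $u$ of the two eigenvectors has last component zero. The norm of $(B_\alpha-\lambda I)u$ equals $|\theta-\theta'|/2$ when $\lambda$ is the midpoint, and is at most $|\theta-\theta'|$ when $\lambda=\theta$. $\square$

If $\lambda$ is not an eigenvalue of $T$, it is an eigenvalue of $B_\alpha$ for the following choice of the parameter [4]:

$$\alpha=\lambda+\beta^2e_k^T(T-\lambda I)^{-1}e_k.\tag{7}$$

We now bound $\rho(\lambda)$ in terms of the remaining eigenvalues.

**Lemma 3.2** *Let $\alpha$ be given by (7). Suppose that $\|x(\lambda)\|\le1$, $\rho(\lambda)\le\sigma\le\sigma_{\min}(\lambda)$ and $k^2\sigma\ge2$. Let $[a,a']$ satisfy $a-\lambda\ge\sigma$, $a'-a\ge1/2$ and $a'-\lambda\le3$. Then*

$$\rho(\lambda)\le\frac{C(a-\lambda)^5k^6}{\sigma}\exp\Big(-kG(\lambda,\infty)+\sum_\theta G(\lambda,\theta)\Big),$$

*where $\theta$ runs over the eigenvalues of $B_\alpha$ outside $[a,a']$, other than $\lambda$.*

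*Proof.* Write $B=B_\alpha$, $e=e_{k+1}$ and $x=x(\lambda)$. Let $v$ be a unit eigenvector for $\lambda$, and let $\nu=e^Tv\ne0$. Since $\mathbb R^{k+1}=\mathcal K\oplus\operatorname{span}\{v\}$, the matrix $B-\lambda I$ maps $\mathcal K$ onto $v^\perp$. Therefore

$$\tilde g=\gamma v-(B-\lambda I)x,\qquad e=\nu v+(B-\lambda I)y,$$

with $|\gamma|=\rho(\lambda)$ and $y\perp v$. Choose $u\in\mathcal K$ with $(B-\lambda I)u=y$. Then $\|u\|\le\|y\|/\sigma$ and $0=e^Tu=\nu v^Tu+\|y\|^2$. It follows that $\|y\|\le|\nu|/\sigma$.

Let $f(z)=e^T(B-zI)^{-1}\tilde g$. Because $B$ is tridiagonal, $f(z)=O(|z|^{-k-1})$ at infinity. The two decompositions and $e^Tx=0$ give

$$f(z)=\frac{\gamma\nu}{\lambda-z}+\nu v^Tx-(z-\lambda)y^Tx-(z-\lambda)^2y^T(B-zI)^{-1}x.\tag{8}$$

Let $\Pi$ be the product of the functions $b_\theta$ over all eigenvalues of $B$ outside $[a,a']$, including $\lambda$. Then

$$\Xi(z)=f(z)\,\Pi(z)\,b_\infty(z)^{-k}(z-a)^{-2}$$

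is holomorphic on $\Omega$, including infinity.

Put $d=k^{-2}$ and $\ell=a-\lambda\ge\sigma\ge2d$. Let $z$ be at distance $d$ from $[a,a']$. Then $|b_\infty(z)|^{-k}\le C$. Every eigenvalue $\theta$ of $B$ satisfies $|\Pi(z)|\le2|z-\theta|/d$. This is clear if $|z-\theta|\ge d/2$. Otherwise the disc of radius $d/2$ about $\theta$ lies in $\Omega$, and Schwarz's lemma applies. Consequently, (8) gives

$$|f(z)\Pi(z)|\le|\nu|\left(\frac{2\sigma}d+1+\frac{|z-\lambda|}\sigma+\frac{2|z-\lambda|^2}{\sigma d}\right)\le\frac{3|\nu|(\sigma+|z-\lambda|)^2}{\sigma d}.$$

Since $\sigma+|z-\lambda|\le3\ell|z-a|/d$, we have $|\Xi(z)|\le C|\nu|\ell^2/(\sigma d^3)$. By the maximum principle the same bound holds at $\lambda$. On the other hand,

$$|\Xi(\lambda)|=\frac{|\gamma\nu|\,|b_\lambda'(\lambda)|}{\ell^2}\exp\Big(kG(\lambda,\infty)-\sum_\theta G(\lambda,\theta)\Big),\qquad|b_\lambda'(\lambda)|=\frac{a'-a}{4\ell(a'-\lambda)}\ge\frac1{24\ell}.$$

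The result follows. $\square$

### 3.3 Convergence Analysis

Let $q$ be a unit eigenvector of $A$ for $\delta_1$.

**Theorem 3.1** *Let $0<s\le s_1$, $h=2\tanh^2s$ and $k\ge\kappa(s)/((1-3\vartheta)\varepsilon)$. If $s^2/\varepsilon$ is sufficiently large in terms of $\vartheta$, then for every $A$ and $\tilde g$ one of the following holds.*

*(i) Some admissible pair has $\lambda\le\delta_1+h$.*

*(ii) $\delta_1+h<0$ and $|q^T\tilde g|\le Ck^6\sigma^{-1}\exp\big(-2s(k-\sigma^{-1}\tanh s)\big)$.*

*Proof.* If $\mathcal K$ is invariant under $A$, solve the subproblem with linear term $\tilde g$ exactly on $\mathcal K$. This gives an admissible pair. If $q^T\tilde g\ne0$, then $\delta_1$ is an eigenvalue of the restriction of $A$, and the multiplier is at most $\delta_1$. Thus (i) or (ii) holds.

Assume now that there is no breakdown and that (i) fails. Since $k\ge s/\varepsilon$, we may take $k^2\sigma$ as large as we wish. Let $\bar\lambda=\min\{0,\delta_1+h\}$. Let $\lambda_0$ be the largest number not exceeding $\bar\lambda$ such that $\rho\le\vartheta\varepsilon$ on $(-\infty,\lambda_0]$.

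Consider the set of pairs with $\lambda\le\lambda_0$, $x\in\mathcal K$ and $\|(A-\lambda I)x+\tilde g\|\le(1-\vartheta)\varepsilon$. It is connected, since its sections at fixed $\lambda$ are convex and contain $x(\lambda)$. It has no point with $\|x\|=1$, because such a point would satisfy (i). As $x(\lambda)\to0$ for $\lambda\to-\infty$, all its points have $\|x\|<1$.

For a unit vector $u\in\mathcal K$, one of $x(\lambda)\pm u$ has norm at least one. Hence $\rho(\lambda)+\|(A-\lambda I)u\|>(1-\vartheta)\varepsilon$. We have shown that

$$\|x(\lambda)\|<1,\qquad\rho(\lambda)\le\vartheta\varepsilon\le\sigma\le\sigma_{\min}(\lambda)\qquad\text{for all }\lambda\le\lambda_0.\tag{9}$$

By Lemma 3.1, the eigenvalues of any $B_\alpha$ in $(-\infty,\lambda_0]$ are at least $2\sigma$ apart.

**Case 1:** $\lambda_0<\bar\lambda$.

Here $\rho(\lambda_0)=\vartheta\varepsilon$. Choose $\lambda\le\lambda_0$, not an eigenvalue of $T$, with $\rho(\lambda)\ge\vartheta\varepsilon/2$. By (9), $\|\tilde g\|\le2+|\lambda|$. If $\lambda\le-2$, then $\rho(\lambda)\le\|(A/\lambda)^k\tilde g\|\le4\cdot2^{-k}<\vartheta\varepsilon/2$. Thus $-2<\lambda<0$.

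We apply Lemma 3.2 with $[a,a']=[\lambda+\sigma,1]$, and write $r_0=r(\lambda)=\sqrt{\sigma/(1-\lambda)}$. By Lemma 3.1, no eigenvalue lies in $(\lambda,a)$. Let $\theta_1>\dots>\theta_J$ be the eigenvalues below $\lambda$. Then $\theta_j\le\lambda-2j\sigma$. Only $\theta_J$ can be below $\delta_1$, so

$$2(J-1)\sigma\le H\equiv\max\{\lambda-\delta_1,0\}\le h.$$

We have $G(\lambda,\theta_j)=2\operatorname{artanh}c_j$, where $c_j=r_0/r(\theta_j)$ satisfies

$$c_j^2\le r_0^2\,\frac{1-\lambda+2j\sigma}{(2j+1)\sigma}\le\frac{1+2j\sigma}{2j+1}\le\min\left\{\frac12,\frac3{2j+1}\right\}.$$

Hence $\operatorname{artanh}c_j\le c_j+c_j^3$ and $\sum c_j^3\le C$. If $J\ge2$, then $H>0$ and $1-\lambda\le2-H$. Comparison with an integral, Lemma 2.1 and the monotonicity of $\kappa$ give

$$\sum_{j<J}c_j\le\frac{r_0}{2\sigma}\int_0^H\sqrt{\frac{2-H+t}t}\,dt\le\frac{r_0\kappa(s)}\sigma\le(1-\vartheta)kr_0.$$

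A possible eigenvalue above $1$ is covered by (6). The exponent in Lemma 3.2 is therefore at most $C-2\vartheta kr_0\le C-\vartheta k\sqrt\sigma$. For large $k^2\sigma$ we obtain

$$\rho(\lambda)\le C\sigma(k^2\sigma)^3e^{-\vartheta k\sqrt\sigma}<\vartheta\varepsilon/2.$$

This contradiction excludes Case 1.

**Case 2:** $\lambda_0=\bar\lambda$.

If $\bar\lambda=0$, then $\{0,x(0)\}$ satisfies (i). Hence $\lambda_0=\delta_1+h<0$. We apply Lemma 3.2 with $\lambda=\delta_1$ and $[a,a']=[\delta_1+h,\delta_1+2]$.

Now $\delta_1$ is the smallest eigenvalue of $B_\alpha$, and $G(\delta_1,\cdot)$ decreases on $(\delta_1,a)$. By separation and Lemma 2.1, the eigenvalues in this interval contribute at most

$$\frac1{2\sigma}\int_{\delta_1}^aG(\delta_1,t)\,dt=\frac{2s\tanh s}\sigma.$$

An eigenvalue above $a'$ contributes at most $G(\delta_1,\infty)=2s$. Finally, $q^T((A-\delta_1I)x+\tilde g)=q^T\tilde g$ for all $x$, so $|q^T\tilde g|\le\rho(\delta_1)$. This proves (ii). $\square$

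*Proof of the upper bounds in Theorems 2.1 and 2.2.* For $s=s_1$ we have $h=1$, and (ii) is impossible. The deterministic variant thus finds an $(\varepsilon,1)$–solution with $\lceil\kappa_*/((1-3\vartheta)\varepsilon)\rceil$ products, in every dimension.

It remains to treat $K=K_0$. Take $s=\hat s$ and $k=\lceil K_0/(1-3\vartheta)\rceil$. Theorem 3.1 applies by (5), and $h\le\eta$. Moreover,

$$2s\left(k-\frac{\tanh s}\sigma\right)\ge\frac{\ln n}{2(1-2\vartheta)}\ge\left(\frac12+\vartheta\right)\ln n.$$

The density of $q^T\xi$ is at most $\sqrt n$. Alternative (ii) therefore has probability at most $Ck^6\vartheta^{-1}\varepsilon^{-2}n^{-\vartheta}=o(1)$. Since $\vartheta$ is arbitrary, both upper bounds follow. $\square$

## 4 Construction of the Difficult Problems

Section 3 suggests that, in a worst case, the lower eigenvalues of $B_\alpha$ have density $1/(2\varepsilon)$. We construct a distribution of this kind, and use its potential to define the spectral weights of $g$.

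### 4.1 The Extremal Distribution

**Lemma 4.1** *Let $0<s\le s_1$ and $a=-1+2\tanh^2s$. There is a positive measure $\omega$ on $[-1,1]$, of mass $\kappa(s)$, with the following properties.*

*(i) Its density is at most $1/2$ on $[-1,1/12]$, and at most $Cs(1-t^2)^{-1/2}$ on $(-1,1)$.*

*(ii) The potential $U(z)=\int\ln|z-t|\,d\omega(t)-\int\ln|1-t|\,d\omega(t)$ vanishes on $[a,1]$, and $0\le U\le\tau(s)/2$ on $[-1,1]$.*

*Proof.* Let $u=\tanh s$, and let $r$ be the map for $[a,1]$. The function

$$S(z)=s\,r(z)-\frac12\ln\frac{r(z)+u}{r(z)-u}$$

is holomorphic off $[-1,1]$ and has integrable singularities at $\pm1$. Since $r(z)=1+(1-u^2)/z+O(z^{-2})$, we have $S(z)=\kappa(s)/z+O(z^{-2})$. Cauchy's formula gives $S(z)=\int d\omega(t)/(z-t)$, where $\omega$ has mass $\kappa(s)$ and density

$$-\frac1\pi\operatorname{Im}S(t+i0)=\begin{cases}1/2,&-1<t<a,\\[1mm] \dfrac1\pi\left(\arctan\dfrac uv+sv\right),&a<t<1,\end{cases}\qquad v=\sqrt{\frac{t-a}{1-t}}.$$

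For $a<t\le1/12$ we have $v\le1.1$. By concavity, $\arctan(v/u)\ge\arctan(\sqrt2v)\ge0.9v\ge sv$. This is the first bound in (i).

For the second bound, $sv\le2s(1-t^2)^{-1/2}$. The remaining part of the density is at most $1/2$, which suffices when $1+t\le4u^2$. Otherwise $v^2\ge(1+t)/4$, and we use $\arctan(u/v)\le s/v$.

The derivative $U'(t)=\operatorname{Re}S(t+i0)$ vanishes on $(a,1)$. On $(-1,a)$ it equals

$$sr(t)-\operatorname{artanh}(r(t)/u)=sr(t)-\tfrac12G(-1,t),$$

which is negative because $su<1$. Lemma 2.1 then gives $U(-1)=2s^2/\cosh^2s=\tau(s)/2$. $\square$

### 4.2 The Spectral Weight

Fix a small $\vartheta>0$. In the rest of this section we consider a sequence of parameters $0<s\le s_1$, $\sigma>0$ and $m\ge0$, with $s^2/\sigma\to\infty$. Put

$$d=\vartheta s^2,\quad y=s\sqrt\sigma,\quad M=\frac{\kappa(s)}\sigma+m,\quad N=\lfloor(1-\vartheta)M\rfloor,\quad\mathcal I=[-1-d,1+d].$$

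Then $\sigma/y\to0$, $y/d\to0$ and $M\sqrt y\to\infty$.

Let $\tilde\omega$ be $\omega$ plus $d$ times Lebesgue measure on $[-1,1]$. We normalize its potential as

$$\tilde U(z)=U(z)+d\left(2+\int_{-1}^1\ln|z-t|\,dt\right).$$

At $t\in[-1,1]$ the bracket equals $(1+t)\ln(1+t)+(1-t)\ln(1-t)$, which lies in $[t^2,2]$. Hence $\tilde U(0)=0$, and $\tilde U(t)\ge d\min\{t^2,1\}$ for all real $t$.

Let $b=b_\infty$ and $G_1=G(\cdot,\infty)$ refer to the interval $[a+d,1]$. By Lemma 4.1, $\tilde\omega$ gives mass at most $Cs\sqrt\ell$ to an interval of length $\ell$. Integrating $\ln(1+|z-z'|/|z-t|)$ against $\tilde\omega$ gives the first of the estimates

$$|\tilde U(z)-\tilde U(z')|\le Cs|z-z'|^{1/2},\qquad|G_1(z)-G_1(z')|\le C|z-z'|^{1/2}.\tag{10}$$

On the real line, define

$$w(t)=c_0e^{-\tilde U(t+iy)/\sigma},\qquad W(t)=w(t)e^{-mG_1(t)},\qquad d\mu=W(t)^2dt,$$

where $c_0$ is chosen so that $\max w=\sqrt\sigma$. Let $t_0$ be a maximizer of $w$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$.

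Let $\Phi$ be holomorphic for $\operatorname{Im}z>-y$, with $\operatorname{Re}\Phi(z)=\tilde U(z+iy)/\sigma$. Take the branch of $b^m$ on $\mathbb C\setminus[a+d,\infty)$ that is positive on $(-\infty,a+d)$. All polynomials below are real. If $\deg F\le N$, then $c_0Fe^{-\Phi}b^m$ is bounded and $O(1/|z|)$ in the upper half–plane. Its modulus on the real line is $|F|W$. Cauchy's formula and the Cauchy–Schwarz inequality give

$$\big|c_0F(z)e^{-\Phi(z)}b(z)^m\big|\le\frac{\|F\|_\mu}{\sqrt{4\pi\operatorname{Im}z}},\qquad\operatorname{Im}z>0.\tag{11}$$

**Lemma 4.2** *The following statements hold, with an absolute constant $C_0$.*

*(i) $t_0\to0$.*

*(ii) $\ln\big(\max_{\mathcal I}W^2/\min_{\mathcal I}W^2\big)\le(1+C_0\sqrt\vartheta)\big(\tau(s)/\sigma+4ms\big)$.*

*(iii) $\int_{\mathcal I}F^2d\mu=(1-o(1))\|F\|_\mu^2$, uniformly for $\deg F\le N$.*

*Proof.* We have $\tilde U(t+iy)\ge\tilde U(t)\ge d\min\{t^2,1\}$, whereas $\tilde U(iy)\le Cs\sqrt y=o(d)$. This proves (i).

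On $\mathcal I$, Lemma 4.1 and (10) give $0\le\tilde U(t+iy)\le\tau(s)/2+C\sqrt\vartheta\,s^2$. The maximum of $G_1$ on $\mathcal I$ is at an endpoint, and

$$G_1(-1-d)\le2\operatorname{artanh}\sqrt{\tanh^2s+d}\le2s(1+C\vartheta),\qquad G_1(1+d)\le C\sqrt\vartheta\,s.$$

Since $\tau(s)\ge2s^2$, part (ii) follows.

For (iii), let $P=\tilde U/\sigma+mG_1$. Up to a constant, this is the potential of a measure on $[-1,1]$ of mass at least $M$. For real $t$, average the subharmonic function $\ln|F|$ over the circle $|z-t|=y$. Using (10), (11) and $|F(\bar z)|=|F(z)|$, we obtain

$$c_0|F(t)|e^{-P(t)}\le Cy^{-1/2}e^{CM\sqrt y}\|F\|_\mu.$$

Let $G_0$ be the Green function for $[-1,1]$ with pole at infinity. The function $\ln|F|-P+\vartheta MG_0$ is subharmonic off $[-1,1]$ and bounded above near infinity. It is therefore bounded by its maximum on $[-1,1]$. Since $W\le c_0e^{-P}$, for $|t|>1$ we get

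$$F(t)^2W(t)^2\le Cy^{-1}e^{CM\sqrt y}\,e^{-2\vartheta M\operatorname{arcosh}|t|}\,\|F\|_\mu^2.$$

Now $\operatorname{arcosh}(1+d)\ge\sqrt d$, and $\int_1^\infty e^{-\vartheta M\operatorname{arcosh}t}dt=1/(\vartheta^2M^2-1)$. Hence

$$\int_{\mathbb R\setminus\mathcal I}F^2d\mu\le\frac{C}{\vartheta^2M^2y}\,e^{CM\sqrt y-\vartheta M\sqrt d}\,\|F\|_\mu^2=o(1)\|F\|_\mu^2.\qquad\square$$

### 4.3 Small Residuals Force Short Steps

The first part of the next lemma will exclude boundary solutions, and the second part interior solutions.

**Lemma 4.3** *Let $\lambda\le1/24$ if $m=0$, and let $\lambda\le a$ if $m>0$. Let $\deg p<N$, $j\in\{0,1\}$ and $F(t)=(t-\lambda)p(t)+j$. The following statements hold uniformly in $\lambda$ and $p$.*

*(i) If $\|F\|_\mu\le\sigma$, then $\|p\|_\mu\le(1+2\vartheta)\|F\|_\mu/\sigma+o(1)$.*

*(ii) If $m=0$, $j=1$ and $\lambda=t_0$, then $\|F\|_\mu>\sigma$.*

*Proof.* If either statement fails, it fails along a sequence with $\|F\|_\mu\le\sigma$ and fixed $j$. For (i), it fails by a fixed positive amount. We may pass to subsequences freely. For real $\zeta$, define

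$$v(\zeta)=\sigma^{-1/2}W(\lambda+\sigma\zeta),\qquad f(\zeta)=F(\lambda+\sigma\zeta)\,v(\zeta).$$

Then $0<v\le1$, $f(0)=jv(0)$, and

$$\|f\|_{L^2}=\frac{\|F\|_\mu}\sigma\le1,\qquad\|p\|_\mu^2=\int_{\mathbb R}\frac{(f(\zeta)-jv(\zeta))^2}{\zeta^2}\,d\zeta.\tag{12}$$

Let $\Psi(z)=\frac12\big(\Phi(z)+\overline{\Phi(\bar z)}\big)$. The formula $W=c_0e^{-\Psi}b^m$ continues $W$ holomorphically to the disc $|z-\lambda|<y/2$; the last factor is absent if $m=0$. Thus $f$ and $v$ are holomorphic on discs whose radii tend to infinity.

Put $\beta=\pi(\frac12+\vartheta)$. The measure $\tilde\omega$ has bounded mass, and its density is at most $\frac12+\vartheta$ to the left of $1/12$. Since $\sigma\Phi'(z)=\int d\tilde\omega(t)/(z+iy-t)$, on $|z-\lambda|<y/2$ we have

$$0\le-\sigma\operatorname{Im}\Phi'(z)\le\beta+Cy,\qquad\sigma^2|\Phi''(z)|\le C\sigma/y=o(1).\tag{13}$$

We first show that $v$ tends to a constant, uniformly on compact subsets of $\mathbb C$. The factor $b^m$ has modulus at most one. By the theorems of Montel and Liouville, it has a constant limit along a subsequence. By (13), the logarithm of the other factor of $v$ is $c_1+c_2\zeta+o(1)$ on compact sets, with real coefficients that vary along the sequence. This logarithm is nonpositive on the real line, so $c_1+R|c_2|\le o(1)$ for every fixed $R$. Along a subsequence, either $c_1\to-\infty$ and the factor tends to zero, or $c_1$ converges and $c_2\to0$. This proves the claim.

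Next, integrate the first estimate in (13) along the segment from $\bar z$ to $z$. For $\operatorname{Im}z>0$ this gives $\operatorname{Re}(\Phi-\Psi)(z)\le(\beta+Cy)\operatorname{Im}z/\sigma$. By (11) and symmetry,

$$|f(\zeta)|\le\frac{e^{(\beta+Cy)|\operatorname{Im}\zeta|}}{\sqrt{4\pi|\operatorname{Im}\zeta|}}.$$

Averaging over unit discs removes the singularity on the right, so the functions $f$ are locally uniformly bounded. A subsequence converges to an entire function $f_\infty$ with $|f_\infty(\zeta)|\le Ce^{\beta|\operatorname{Im}\zeta|}$ and $\|f_\infty\|_{L^2}\le\liminf\|f\|_{L^2}$. By the Paley–Wiener theorem,

$$f_\infty(\zeta)=\int_{-\beta}^\beta\varphi(u)e^{iu\zeta}du\qquad\text{with }\varphi\in L^2.$$

The quotient $(f_\infty(\zeta)-f_\infty(0))/(i\zeta)$ has the same form, with $\varphi(u)$ replaced by $\int_u^\beta\varphi$ for $u>0$ and by $-\int_{-\beta}^u\varphi$ for $u<0$. The integration operator on $L^2(0,\beta)$ has norm $2\beta/\pi=1+2\vartheta$. Plancherel's theorem and the Cauchy–Schwarz inequality therefore give

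$$\left\|\frac{f_\infty(\zeta)-f_\infty(0)}\zeta\right\|_{L^2}\le(1+2\vartheta)\|f_\infty\|_{L^2},\qquad|f_\infty(0)|^2\le\left(\tfrac12+\vartheta\right)\|f_\infty\|_{L^2}^2.\tag{14}$$

The holomorphic functions $(f-jv)/\zeta$ converge locally uniformly to the quotient in (14). The region $|\zeta|>R$ contributes at most $2/R^2+4/R$ to the integral in (12). Hence $\limsup\|p\|_\mu\le(1+2\vartheta)\liminf\|f\|_{L^2}$, so (i) cannot fail.

In the situation of (ii), $f(0)=v(0)=1$. This contradicts the second inequality in (14). $\square$

For $j=0$, homogeneity turns (i) into

$$\|p\|_\mu\le(1+2\vartheta+o(1))\,\|(t-\lambda)p\|_\mu/\sigma.\tag{15}$$

### 4.4 A Finite Spectrum

Let $t_i$ and $\mu_i>0$, $1\le i\le N+1$, be the nodes and weights of the Gauss–Radau rule for $\mu$ restricted to $\mathcal I$, with $t_1=-1-d$. The rule is exact through degree $2N$. By Lemma 4.2 (iii),

$$\sum_i\mu_iF(t_i)^2=(1-o(1))\|F\|_\mu^2\qquad\text{for }\deg F\le N.\tag{16}$$

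Each weight is the integral over $\mathcal I$ of a squared Lagrange polynomial against $\mu$. Expansion in Legendre polynomials shows that $\max_{\mathcal I}F^2\le(N+1)^2|\mathcal I|^{-1}\int_{\mathcal I}F^2dt$ for $\deg F\le N$. Consequently,

$$\frac{\mu_i}{\mu(\mathcal I)}\ge\frac1{(N+1)^2}\cdot\frac{\min_{\mathcal I}W^2}{\max_{\mathcal I}W^2}.\tag{17}$$

## 5 Lower Bounds

### 5.1 Adaptive Products

The following is a form of the reduction in [2]. We prove the version that we need.

**Lemma 5.1** *Let $A_0=O^TDO$, with $D$ fixed and diagonal and $O$ Haar distributed on the orthogonal group. Fix $g_0\ne0$. Suppose that a deterministic algorithm makes $k$ products with $A_0$ and returns $x$, where $n>2k+2$. Then $O$ can be coupled with independent standard Gaussian vectors $\xi_0,\dots,\xi_{k+1}$ so that*

$$Og_0=\|g_0\|\frac{\xi_0}{\|\xi_0\|},\qquad Ox\in\operatorname{span}\{D^i\xi_l:\ 0\le i\le k,\ 0\le l\le k+1\}.$$

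*Proof.* We reveal $O$ gradually. Given its restriction to the subspace $\mathcal V$ revealed so far, it acts as a uniformly distributed isometry from $\mathcal V^\perp$ to $(O\mathcal V)^\perp$. By invariance of Haar measure, this remains true after we reveal $Ou$ or $O^Tu$, for any $u$ determined by the revealed data.

Generate $Og_0$ from $\xi_0$, and put $\mathcal V_0=\operatorname{span}\{g_0\}$. Let $z_j$ be the $j$th query. Its component orthogonal to $\mathcal V_{j-1}$, if nonzero, is mapped to a uniform direction in $(O\mathcal V_{j-1})^\perp$. Generate this direction by projecting a fresh vector $\xi_j$. Then $Oz_j\in O\mathcal V_{j-1}+\operatorname{span}\{\xi_j\}$.

Now reveal $A_0z_j=O^T(DOz_j)$ using independent randomness, and put $\mathcal V_j=\mathcal V_{j-1}+\operatorname{span}\{z_j,A_0z_j\}$. By induction, $O\mathcal V_j\subset\operatorname{span}\{D^i\xi_l:i,l\le j\}$. Finally, generate $Ox$ as for a query, using $\xi_{k+1}$. $\square$

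### 5.2 Randomized Algorithms

*Proof of the lower bound in Theorem 2.1.* Fix a small $\vartheta>0$, and let

$$\chi=\frac{(1+C_0\sqrt\vartheta)(1+2\vartheta)}{1-3\vartheta}.$$

We use the construction of Section 4 with

$$s=\hat s,\qquad\sigma=\chi\varepsilon,\qquad m=\frac{K-\kappa(s)/\varepsilon}\chi.$$

By (5), $m\ge0$. Also $N=\lfloor(1-\vartheta)K/\chi\rfloor=n^{o(1)}$. Since $K\le K_0$,

$$\frac{\tau(s)}\sigma+4ms=\frac{4s}\chi\left(K-\frac{\tanh s}\varepsilon\right)\le\frac{\ln n}\chi.$$

Lemma 4.2 (ii) and (17) give $n\mu_i/\mu(\mathcal I)\ge n^{\vartheta-o(1)}$. We can therefore choose integers $n_i\ge n^{\vartheta/2}$, with sum $n$, that differ from these numbers by less than one.

Let $D$ have eigenvalue $t_i$ with multiplicity $n_i$. Put $A_0=O^TDO$, with $O$ Haar distributed, and $g_0=\mu(\mathcal I)^{1/2}e_1$. Let $t_*=t_0$ if $m=0$, and $t_*=0$ otherwise. The problem given to the algorithm is

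$$A=\frac{A_0-t_*I}\Lambda,\qquad g=\frac{g_0}\Lambda,\qquad\Lambda=1+d+|t_*|\le1+2\vartheta.\tag{18}$$

Then $\|A\|\le1$, and products with $A$ are equivalent to products with $A_0$.

Fix the random seed of an algorithm that makes $k<N$ products, and apply Lemma 5.1. Project $\xi_0,\dots,\xi_{k+1}$ onto the $i$th eigenspace of $D$, and divide their Gram matrix by $n_i$. Its expected squared Frobenius distance from the identity is $(k+2)(k+3)/n_i$. The sum of these expectations over $i$ tends to zero. With probability $1-o(1)$, all these matrices are therefore within $o(1)$ of the identity. We show that the algorithm fails on this event.

Put $\tilde\xi_l=\|g_0\|\xi_l/\|\xi_0\|$, so that $\tilde\xi_0=Og_0$. On the event, $\|\xi_0\|^2=(1+o(1))n$. By (16),

$$\Big\|\sum_lF_l(D)\tilde\xi_l\Big\|^2=(1+o(1))\sum_l\|F_l\|_\mu^2\tag{19}$$

simultaneously for all polynomials $F_l$ of degree at most $N$.

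Suppose that the output $\{\lambda,x\}$ is an $(\varepsilon,\eta)$–solution, and let $\lambda'=t_*+\Lambda\lambda$. If $m=0$, then $\lambda'\le t_0\le1/24$. If $m>0$, then (5) gives $\eta<1$ and $a=-1+\eta$. In that case $\delta_1=t_1/\Lambda=-1$, so

$$\lambda'\le\lambda\le-1+\eta=a<0.\tag{20}$$

Lemma 4.3 thus applies to $\lambda'$ in both cases.

Write $Ox=\sum_lp_l(D)\tilde\xi_l$, with $\deg p_l<N$. Set $F_0=(t-\lambda')p_0+1$, and $F_l=(t-\lambda')p_l$ for $l\ge1$. We have $\|(A_0-\lambda'I)x+g_0\|\le\Lambda\varepsilon\le(1-3\vartheta)\sigma$. By (19),

$$\Big(\sum_l\|F_l\|_\mu^2\Big)^{1/2}\le(1-3\vartheta+o(1))\,\sigma.\tag{21}$$

Apply Lemma 4.3 (i) to $p_0$ and (15) to the other $p_l$. A second use of (19) gives

$$\|x\|\le(1+2\vartheta)(1-3\vartheta)+o(1)<1-\vartheta.\tag{22}$$

By (2), $\lambda=0$. If $m>0$, this contradicts (20). If $m=0$, then $\lambda'=t_0$, and (21) contradicts Lemma 4.3 (ii).

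These estimates are uniform in the seed. After averaging over the seed, we can fix a matrix $O$ for which the success probability is $o(1)$. Since $(1-\vartheta)/\chi\to1$ as $\vartheta\to0$, the proof is complete. $\square$

**Remark:** Because of the margin in (22), the lower bound persists if the feasibility and boundary tests on $\|x\|$ are relaxed by $o(1)$, as with the stopping criterion for boundary solutions in [16].

### 5.3 Deterministic Algorithms

*Proof of the lower bound in Theorem 2.2.* Use Section 4 with $s=s_1$, $\sigma=\chi\varepsilon$ and $m=0$. Then $N=\lfloor(1-\vartheta)\kappa_*/(\chi\varepsilon)\rfloor$ and $n\ge2N+1$. Let $J$ be the Jacobi matrix, of order $N+1$, of the discrete measure with weights $\mu_i$ at the nodes $t_i$. We take $g_0=\mu(\mathcal I)^{1/2}u_1$ and

$$A_0=VJV^T+(I-VV^T),$$

where the orthonormal columns $u_1,\dots,u_{N+1}$ of $V$ are chosen as follows. The algorithm receives the problem (18).

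Let $z_1,\dots,z_k$ be the queries, with $k<N$, and let $z_{k+1}=x$ be the output. Set $u_1=e_1$. After $z_j$ is announced, choose $u_{j+1}$ orthogonal to $u_1,\dots,u_j$ and to $z_1,\dots,z_j$. Choose any remaining columns orthogonal to all the $z_j$. Since $J$ is tridiagonal, $A_0z_j$ depends only on $u_1,\dots,u_{j+1}$, so the answers are consistent with the final matrix.

By construction, $x=p(A_0)g_0+x'$, with $\deg p\le k$ and $V^Tx'=0$. For $F=(t-\lambda')p+1$, relation (16) gives

$$\|x\|^2=(1-o(1))\|p\|_\mu^2+\|x'\|^2,$$

$$\|(A_0-\lambda'I)x+g_0\|^2=(1-o(1))\|F\|_\mu^2+(1-\lambda')^2\|x'\|^2.$$

If $\{\lambda,x\}$ is an $(\varepsilon,1)$–solution, then $\lambda'=t_0+\Lambda\lambda\le t_0$. It follows that $\|x'\|=o(1)$ and $\|F\|_\mu\le(1-3\vartheta+o(1))\sigma$. Lemma 4.3 (i) gives $\|x\|<1$, and hence $\lambda=0$. This contradicts Lemma 4.3 (ii). Letting $\vartheta\to0$ proves the bound. $\square$

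## 6 Conclusions

Under (3), we have found the worst–case number of matrix–vector products needed for the approximate optimality conditions of the trust–region subproblem, up to a factor $1+o(1)$. The lower bound applies to LSTRS with any matrix–free eigensolver, interpolating scheme or starting vector. It is attained in a single Krylov space, with no separate treatment of the hard case.

The results are asymptotic, assume exact arithmetic, and count products only. Unlike LSTRS, Algorithm 3.1 stores its Lanczos basis, and we have not studied an efficient implementation of its last step. We have also not determined the sharp randomized constant when $n$ is a fixed power of $1/\varepsilon$, or when $\eta$ is comparable to $\varepsilon$.
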